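# Neural Networks and Significance Tests: The Effective Dimension of a Binary Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression functions of integer smoothness $s$ that are computed by a fixed binary tree. The constituent functions need only be continuous, and a covariate may enter at any number of leaves. For every such tree we give an explicit integer $\kappa$ and prove that the class has metric entropy $\epsilon^{-\kappa/s+o(1)}$. The main step shows that smooth functions of the form $g(a(x,z),b(y,z))$ have the entropy exponent of functions of two variables. For i.i.d. data with a bounded response, least squares over fixed-depth tanh networks, with polynomially bounded weights and bounded derivatives, comes arbitrarily close to the minimax exponent $2s/(2s+\kappa)$. If $s\ge2$ and the covariate density is bounded above and below, then for any $\eta>0$ the gradient statistic of such a network detects every covariate whose mean squared partial derivative exceeds $n^{-2(s-1)/(2s+\kappa)+\eta}$. No test has a better exponent when $\kappa$ is attained in two branches with disjoint covariates.

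**Keywords:** Neural Networks; Variable Significance Test; Superpositions; Metric Entropy

**JEL classification:** C12; C14; C45.

## 1 Introduction

How much do we gain from knowing the shape of the formula for a regression function, if we know none of the operations in it? The question arises in Fallahgoul, Franstianto and Lin (2023) (FFL), who test predictors of equity risk premia with multi-layer perceptrons (MLPs). They assume that the target function is smooth and that its operations can be drawn as a binary tree. They then invoke an approximation theorem of Poggio et al. (2017). That theorem needs smoothness of every constituent function, which is a different condition from smoothness of the target. Formulas for expected returns also repeat covariates, since one macroeconomic predictor may interact with many characteristics.

Repetition can make the tree worthless. By the theorems of Kolmogorov (1957) and Arnold (1957), one sufficiently large tree with continuous constituents computes every continuous function on the cube. The answer must therefore depend on the tree.

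This paper finds the answer for every binary tree $T$. We define an integer $\kappa(T)$ by counting covariates at each node. At the level of exponents, the smooth functions computed by $T$ are exactly as hard to approximate and estimate as unrestricted smooth functions of $\kappa(T)$ variables. Here are some values.

| Form of the target | $\kappa$ |
|---|---|
| Each covariate is read once | $2$ |
| $g(a(x,z),b(y,z))$ | $2$ |
| $G\big(g(a(x,z),b(y,z)),z\big)$ | $3$ |
| $g(a,b)$, where the trees $a$ and $b$ each read $x_1,\dots,x_k$ once | $k$ |
| $q$ covariates are repeated freely, and all others are read once | $\le q+2$ |

The second row contains the main difficulty. For each $z$, the target can be any smooth function of $(x,y)$, and the continuous functions $a$ and $b$ can vary arbitrarily fast in $z$. We show that fast variation forces most of each slice to repeat a small part of the function.

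We then return to the purpose of FFL. We obtain the estimation rate of a fully connected smooth MLP, and a critical value and power guarantee for its gradient statistic. These results concern i.i.d. data and the global least squares fit. Our upper bounds allow an arbitrarily small loss in the exponent.

### 1.1 Literature review

The results bear on two subjects, neural networks and significance testing.

#### 1.1.1 Contribution to neural networks

Poggio et al. (2017), Schmidt-Hieber (2020) and Kohler and Langer (2021) obtain rates governed by the number of arguments of each constituent. Nagler and Langer (2026) and Huang et al. (2026) give recent extensions, and Bachmayr et al. (2021) treat tensor networks. Their compositional results all impose Hölder or Sobolev conditions on the constituents. They do not apply to our class, whose exponent can be much larger than the number of arguments suggests.

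The problem also belongs to the theory around Hilbert's thirteenth problem. Vitushkin (1954) shows that smooth constituents cannot represent all smooth functions, and the entropy estimates of Kolmogorov and Tikhomirov (1959) quantify the obstruction. Buck (1979) studies particular schemes with continuous constituents. Farhoodi et al. (2019) derive differential equations for trees with smooth constituents. We know of no published determination of the entropy exponent for a general binary scheme with continuous constituents.

Several tools are borrowed. The determinant argument in Lemma A.1 is that of barycentric spanners (Awerbuch and Kleinberg, 2008), and our dyadic grouping is that of segment trees. Storing $H^2$ numbers in a network of width $H$ follows Kohler and Langer (2021) and Langer (2021). We emulate powers by tanh units as in De Ryck et al. (2021). The staircase encoding in the lower bound goes back to Kolmogorov (1957).

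#### 1.1.2 Contribution to significance testing

Horel and Giesecke (2020) study the gradient statistic for shallow networks, and FFL carry it to MLPs. Both focus on its null distribution. We ask how small an effect it can detect, and we do not use their limit theorems. Over ordinary smoothness classes, testing is possible at smaller distances than estimation (Ingster and Suslina, 2003; Lundborg et al., 2024). For the trees in Theorem 3.3.2 this advantage disappears, and the plug-in statistic has the optimal exponent up to an arbitrarily small loss.

Section 2 describes the model. Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2 The setting

### 2.1 Regression framework and structure of the target function

Let $\mathbb X=[0,1]^d$. For an integer $s\ge1$, write $\|f\|_{C^s}=\max_{|\alpha|\le s}\|\partial^\alpha f\|_\infty$.

A *tree* $T$ is a finite rooted binary tree whose leaves are labelled by covariates. Labels may repeat, and at least two distinct labels occur. Attach a continuous function $g_\nu:\mathbb R^2\to\mathbb R$ to each internal node $\nu$. A leaf outputs its covariate. An internal node with children $c_1,c_2$ outputs $h_\nu=g_\nu(h_{c_1},h_{c_2})$. The tree *computes* the output of its root. For fixed $M>0$, put

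$$\mathcal F(T)=\{f\in C^s(\mathbb X):\ \|f\|_{C^s}\le M,\ T\text{ computes }f\text{ for some continuous }(g_\nu)\}.$$

**Assumption 2.1.** *The pairs $(\boldsymbol X_i,Y_i)$, $i\le n$, are i.i.d. with $\boldsymbol X\in\mathbb X$ and $|Y|\le1$. The target $f_\star(\boldsymbol x)=\mathbb E[Y\mid\boldsymbol X=\boldsymbol x]$ belongs to $\mathcal F(T)$ for a tree $T$ with at most $J$ leaves.*

**Assumption 2.2.** *The law $P$ of $\boldsymbol X$ has a density with values in $[1/c_0,c_0]$, where $c_0\ge1$.*

Only the test requires Assumption 2.2.

Let $V_\nu$ be the set of covariates read in the subtree at $\nu$. Let $P_\nu\subseteq V_\nu$ be its *private* covariates, those read nowhere outside that subtree, and put $O_\nu=V_\nu\setminus P_\nu$. For an internal node define

$$Z_\nu=P_\nu\setminus(P_{c_1}\cup P_{c_2}),\qquad p_\nu=\#\{k\in\{1,2\}:P_{c_k}\ne\emptyset\}.$$

Thus $Z_\nu$ consists of the covariates read in both branches of $\nu$ and nowhere else. Call $\nu$ *coupled* if $p_\nu=2$ and $Z_\nu\neq\emptyset$. The *effective dimension* of $T$ is

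$$\kappa(T)=\max_{\nu\text{ internal}}\kappa_\nu,\qquad \kappa_\nu=|O_\nu|+|Z_\nu|+p_\nu-\mathbf 1\{\nu\text{ is coupled}\}.\tag{1}$$

A lowest node that reads two distinct covariates has $\kappa_\nu=2$. Hence $2\le\kappa(T)\le d$.

### 2.2 The hypotheses

As in FFL, the importance of covariate $j$ is $\zeta_j=\mathbb E[(\partial_jf_\star(\boldsymbol X))^2]$. We test $\mathcal H_{0,j}:\zeta_j=0$ against $\zeta_j>0$.

### 2.3 Deep neural networks

Let $\mathcal N(L,H,Q)$ consist of the fully connected tanh MLPs $\phi$ with $L$ hidden layers of width $H$ and a linear output. We require all weights and biases to lie in $[-H^Q,H^Q]$, and $\|\phi\|_{C^s}\le Q$. The derivative constraint plays the role of the Sobolev constraint in equation (11) of FFL. Unlike FFL, we let the weight bound grow with the width. The estimator and the gradient statistic are

$$\hat f_n\in\operatorname*{arg\,min}_{\phi\in\mathcal N(L,H_n,Q)}\sum_{i=1}^n(Y_i-\phi(\boldsymbol X_i))^2,\qquad \hat\zeta_j=\frac1n\sum_{i=1}^n\big(\partial_j\hat f_n(\boldsymbol X_i)\big)^2.$$

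## 3 Inferences for smooth MLPs

Throughout, $\kappa=\kappa(T)$, and $\bar\kappa>\kappa$ is any real number. Constants depend only on $d,s,M,J,\bar\kappa$, and on $c_0$ where Assumption 2.2 is used. In particular, the estimator does not need to know the tree.

### 3.1 Approximation and metric entropy

Let $\operatorname{Ent}(\epsilon,\mathcal F)$ be the logarithm of the $\epsilon$-covering number of $\mathcal F$ in the supremum norm. Our main result is the following.

**Theorem 3.1.1.** (Effective dimension of a tree) *For every tree $T$ and integer $s\ge1$:*

*(i) There are $L,Q,C$ such that, for all $H\ge2$,*
$$\sup_{f\in\mathcal F(T)}\ \inf_{\phi\in\mathcal N(L,H,Q)}\|f-\phi\|_\infty\le CH^{-2s/\bar\kappa}.$$

*(ii) There are $c,C>0$ such that, for all sufficiently small $\epsilon$,*
$$c\,\epsilon^{-\kappa/s}\le\operatorname{Ent}(\epsilon,\mathcal F(T))\le C\epsilon^{-\bar\kappa/s}.$$

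The full $C^s$ ball has entropy of order $\epsilon^{-d/s}$. A tree can therefore serve in a Kolmogorov–Arnold representation only if $\kappa(T)=d$. Part (ii) and a count of weights also show that no fixed $L$ and $Q$ give an exponent above $2s/\kappa$ in part (i).

**Remark 3.1.1.** The subtraction in (1) has a geometric explanation. For fixed $z$, the map $(x,y)\mapsto(a(x,z),b(y,z))$ shows a rectangular window of the function $g$. As $z$ changes, the window moves. A point of the plane either stays visible until $z=1$ or crosses an edge of the window. Many patches of the plane may cross an edge during a short interval of $z$. But the target is nearly polynomial in $z$ on that interval, so logarithmically many of the largest patches at each place on the edge determine the others. We cut the retained patches and repeat. This replaces the $N^3$ values on a grid by about $N^2$ stored numbers.

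### 3.2 Estimation rate

Take $L,Q$ from Theorem 3.1.1 and $H_n=\lceil n^{\bar\kappa/(4s+2\bar\kappa)}\rceil$.

**Theorem 3.2.1.** (Minimax estimation) *Let $T$ be any tree and $n\ge2$.*

*(i) Under Assumption 2.1, with probability at least $1-1/n$,*
$$\|\hat f_n-f_\star\|_{L^2(P)}^2\le Cn^{-2s/(2s+\bar\kappa)}\log n.$$

*(ii) For every estimator $\tilde f_n$ there is a law satisfying Assumption 2.1 for this $T$, with uniform covariates, under which*
$$\mathbb E\|\tilde f_n-f_\star\|_{L^2(P)}^2\ge cn^{-2s/(2s+\kappa)}.$$

FFL take $s=\lfloor d/2\rfloor+2$ and work with an $L^2$ error bound slower than $n^{-1/4}$. Suppose that $q$ macroeconomic predictors are repeated and each characteristic is read once. For $\bar\kappa$ close to $q+2$, our $L^2$ exponent is close to $s/(2s+q+2)$. This is near $1/2$ when $d$ is large relative to $q$.

### 3.3 Level and power of the gradient test

Reject $\mathcal H_{0,j}$ when $\hat\zeta_j>r_n$, where

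$$r_n=n^{-2(s-1)/(2s+\bar\kappa)}\log n.$$

**Theorem 3.3.1.** (Simultaneous significance tests) *Let $s\ge2$. There is $n_0$ such that the following holds for all $n\ge n_0$ and all laws satisfying Assumptions 2.1 and 2.2. With probability at least $1-1/n$, the test rejects no true $\mathcal H_{0,j}$, and it rejects every $\mathcal H_{0,j}$ with $\zeta_j\ge4r_n$.*

**Theorem 3.3.2.** (Limit on power) *Suppose that $T$ has nodes $\nu,\nu'$ with $V_\nu\cap V_{\nu'}=\emptyset$ and $\kappa_\nu=\kappa_{\nu'}=\kappa$. Let $\boldsymbol X$ be uniform and $Y\in\{-1,1\}$. For every $\delta>0$ there are a covariate $j$ and $c_\delta>0$ with the following property. For every $n$ and every test, some $f_\star\in\mathcal F(T)$ with*
$$\zeta_j\ge c_\delta\,n^{-2(s-1)/(2s+\kappa)}$$
*has a rejection probability that exceeds the one at $f_\star=0$ by at most $\delta$.*

The condition holds for the balanced tree that reads each of $d\ge4$ covariates once. For any $\kappa\le d/2$, it holds when two trees from the fourth row of the table, on disjoint sets of $\kappa$ covariates, are joined at a root. So if $d\ge2\kappa$, $J\ge4\kappa$, and we know only that the effective dimension is at most $\kappa$, the optimal detection exponent is $2(s-1)/(2s+\kappa)$. We do not claim that the gradient test is optimal for each individual tree.

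## 4 Conclusion

Formula (1) gives the entropy and estimation exponents of every binary tree with continuous constituents. Smooth MLPs of fixed depth come arbitrarily close to these exponents, and their gradients yield simultaneous significance tests.

Several questions remain. We have not determined the detection exponent of every tree, or the entropy when nodes have more than two arguments. The test is conservative, and we have not derived a null distribution. Dependent observations and efficient computation of $\hat f_n$ also lie outside our results.

## References

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.

Arnold, V. I. (1957). On functions of three variables. *Doklady Akademii Nauk SSSR* 114: 679–681.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74: 97–114.

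Bachmayr, M., Nouy, A. and Schneider, R. (2021). Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions. arXiv:2112.01474.

Buck, R. C. (1979). Approximate complexity and functional representation. *Journal of Mathematical Analysis and Applications* 70: 280–298.

De Ryck, T., Lanthaler, S. and Mishra, S. (2021). On the approximation of functions by tanh neural networks. *Neural Networks* 143: 732–750.

Fallahgoul, H., Franstianto, V. and Lin, X. (2023). Asset pricing with neural networks: Significance tests. Draft of August 29, 2023.

Farhoodi, R., Filom, K., Jones, I. S. and Kording, K. P. (2019). On functions computed on trees. arXiv:1904.02309.

Horel, E. and Giesecke, K. (2020). Significance tests for neural networks. *Journal of Machine Learning Research* 21: 1–29.

Huang, S., Fiorito, L., Rosasco, L. and Poggio, T. (2026). Learning sparse compositional functions with norm-constrained neural networks. arXiv:2605.25608.

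Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics* 49: 2231–2249.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR* 114: 953–956.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14(2): 3–86.

Langer, S. (2021). Approximating smooth functions by deep neural networks with sigmoid activation function. *Journal of Multivariate Analysis* 182: 104696.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. arXiv:2211.02039.

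Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Poggio, T., Mhaskar, H., Rosasco, L., Miranda, B. and Liao, Q. (2017). Why and when can deep, but not shallow, networks avoid the curse of dimensionality: A review. *International Journal of Automation and Computing* 14: 503–519.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48: 1875–1897.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vitushkin, A. G. (1954). On Hilbert's thirteenth problem. *Doklady Akademii Nauk SSSR* 95: 701–704.

# Appendix

## A Proof of Theorem 3.1.1(i)

Let $N$ be a large integer and $[N]=\{0,\dots,N\}$. We write $u\approx v$ for $|u-v|\le CN^{-s}$. We first compute the values of $f$ on the grid $[N]^d/N$ by a bounded number of lookups in small tables. We then turn that computation into an MLP.

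### A.1 Interpolation and routers

A *cell* is a set $[k,k+1)\cap[0,N]$ with $k\in[N]$. On this cell put $v(x)=(1,x-k,\dots,(x-k)^{s-1})$. Call a function $u$ *flat* on the cell if $u(x)\approx\langle\mu,v(x)\rangle$ there for some vector with $|\mu|\le C$. If $\|f\|_{C^s}\le M$ and $\gamma:[0,N]\to\mathbb X$ is affine, Taylor's theorem shows that $f\circ\gamma$ is flat on every cell.

**Lemma A.1.** *(a) Every nonempty subset $E$ of a cell contains at most $s$ points $x_k$, called its knots, with the following property. For each $x\in E$ there are coefficients $|c_k|\le2$ such that $u(x)\approx\sum_kc_ku(x_k)$ for all flat $u$.*

*(b) From any finite sequence in a cell one can select at most $C\log N$ terms so that every term has such a formula, using at most $s$ selected terms that do not come after it.*

*Proof.* (a) If $|E|\le s$, take all of $E$. Otherwise choose $s$ points for which $|\det(v(x_1),\dots,v(x_s))|$ is at least half its supremum. Cramer's rule gives $v(x)=\sum c_kv(x_k)$ with $|c_k|\le2$.

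(b) Maintain a basis of $\mathbb R^s$, starting from $N^{-s}$ times the standard basis. Expand each successive $v(x)$ in the current basis. If some coefficient exceeds $2$ in absolute value, select $x$ and replace the corresponding basis vector by $v(x)$. This at least doubles the absolute determinant, which starts at $N^{-s^2}$ and never exceeds $s^{s/2}$. So there are at most $C\log N$ selections. A selected term represents itself. For any other term, use its expansion. The remaining initial basis vectors contribute $O(N^{-s})$ to $\langle\mu,v(x)\rangle$. ∎

The knots of a subset of $[0,N]$ are the knots of its intersections with the cells.

A *program of size $S$* is a list of $O(1)$ instructions. Each instruction introduces a constant, adds or multiplies earlier values, or looks up an integer address in a table with $O(S)$ real entries. Constants and entries are bounded by a fixed power of $N$. We use three elementary facts.

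- A table indexed by an object and a position in a list attached to that object has size equal to the total length of the lists. One looks up an offset and adds the position.
- A family of $k$ programs with the same instructions merges into one program of size $kS$, by concatenating tables.
- Boundedly many cases can be handled by running all of them and multiplying by indicators. An illegal address may return any value, because that value is discarded.

A *router* is a program that takes the label of a point $\pi$ and returns the labels of $O(1)$ points $\pi_k$, together with coefficients $c_k=O(1)$. It is *valid* for a function $g$ if $g(\pi)\approx\sum c_kg(\pi_k)$ for every input. Short sums are padded with zero coefficients. A bounded number of valid routers compose to a valid router.

### A.2 Two branches with a shared covariate

Let $a(\xi,z)$ and $b(\xi',z)$ be continuous, where $\xi,\xi'$ range over unit cubes, $z\in[0,1]$, and there are at most $d$ variables in all. For $t\in[N]$, let $\gamma_t$ be an affine map on $[0,N]$ that runs from a minimizer of $a(\cdot,t/N)$ to a maximizer. Choose $\gamma'_t$ likewise for $b$. For $x,y,\tau\in[0,N]$ put

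$$A(x,\tau)=a(\gamma_{\lfloor\tau\rfloor}(x),\tau/N),\qquad B(y,\tau)=b(\gamma'_{\lfloor\tau\rfloor}(y),\tau/N).$$

For integer $t$, the ranges of $A(\cdot,t)$ and $B(\cdot,t)$ are $I_t=[A(0,t),A(N,t)]$ and $I'_t=[B(0,t),B(N,t)]$.

**Lemma A.2.** *For every $\eta>0$ there is a router of size $N^{2+\eta}$ from the points $(A(i,t),B(j,t))$, labelled by $(t,i,j)\in[N]^3$, to a list of $O(N^{2+\eta})$ points of $\bigcup_tI_t\times I'_t$. It is valid for all $g$ such that $\|g(a,b)\|_{C^s}\le M$. Only its tables depend on $a$, $b$ and the segments.*

For such a $g$, the function

$$F(x,y,\tau)=g(A(x,\tau),B(y,\tau))$$

is flat on every cell in each variable separately. We call $\tau$ time. For a point $(\alpha,\beta)$ of the plane, we call $\alpha$ its *row* and $\beta$ its *column*.

#### A.2.1 Step I: Exit times

Fix $t\in[N]$ and $(\alpha,\beta)\in I_t\times I'_t$. Taking infima over $\tau\in[t,N]$, with $\inf\emptyset=\infty$, define

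$$\sigma_1(\alpha)=\inf\{\tau:A(0,\tau)\ge\alpha\},\qquad \sigma_2(\alpha)=\inf\{\tau:A(N,\tau)\le\alpha\},$$
$$\sigma_3(\beta)=\inf\{\tau:B(0,\tau)\ge\beta\},\qquad \sigma_4(\beta)=\inf\{\tau:B(N,\tau)\le\beta\}.$$

The functions $\sigma_1,\sigma_3$ are nondecreasing, and $\sigma_2,\sigma_4$ are nonincreasing.

The function $A(0,\cdot)$ is right-continuous. It can jump only at integers, and only downward, because at an integer it equals the minimum of $a$. Hence, for $\tau\in[t,N]$,

$$\tau\le\sigma_1(\alpha)\ \Longrightarrow\ A(0,\tau)\le\alpha,\quad\text{with equality if }\tau=\sigma_1(\alpha).\tag{A.1}$$

The corresponding statements hold for $\sigma_2,\sigma_3,\sigma_4$.

Suppose that all four times are infinite for the input $(t,i,j)$. Its point is then $(A(x,N),B(y,N))$, where $x$ depends only on $(t,i)$ and $y$ only on $(t,j)$. Apply Lemma A.1(a) in $x$ and in $y$, with the knots of $[0,N]$. This routes all such inputs to $O(N^2)$ points, using tables of size $O(N^2)$.

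Otherwise one of the four times is finite and smallest. The four cases are symmetric: one can exchange $a$ and $b$, or negate one of them and reverse its segments. It therefore suffices to recognize and route the inputs in

$$\Omega_t=\big\{(\alpha,\beta)\in I_t\times I'_t:\ \sigma_1(\alpha)\le\min\{N,\sigma_2(\alpha),\sigma_3(\beta),\sigma_4(\beta)\}\big\}.$$

An input that belongs to several cases is assigned to the first. By monotonicity, $\Omega_t$ is preserved when $\alpha$ decreases within $I_t$, and its section at any fixed $\alpha$ is an interval. Thus, for finite sets $\mathcal R,\mathcal C$,

$$\mathcal R\times\mathcal C\subseteq\Omega_t\ \Longrightarrow\ \operatorname{conv}\mathcal R\times\operatorname{conv}\mathcal C\subseteq\Omega_t.\tag{A.2}$$

#### A.2.2 Step II: Tiles

For $\alpha\in I_t$ let $\ell_t(\alpha)=\min\{x:A(x,t)=\alpha\}$. This function is increasing, by the intermediate value theorem. The nonempty preimages of the cells under $\ell_t$ partition $I_t$ into at most $N+1$ intervals, which we call *atoms*. The *height* of an interval $\mathcal I\subseteq I_t$ is the number of atoms it meets.

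The *row knots* of $\mathcal I$ are the images under $A(\cdot,t)$ of the knots of $\ell_t(\mathcal I)$. They lie in $\mathcal I$, with at most $s$ in each atom. Every $\beta\in I'_t$ equals $B(y,t)$ for some $y$, and $F(\cdot,y,t)$ is flat. So each $\alpha\in\mathcal I$ has a formula

$$g(\alpha,\beta)\approx\sum_kc_k\,g(\alpha_k,\beta)\qquad\text{for all }\beta\in I'_t,\tag{A.3}$$

with at most $s$ row knots $\alpha_k$. Neither the knots nor the coefficients depend on $\beta$.

A *tile* is a triple $(t,\mathcal R,\mathcal C)$, where $\mathcal R,\mathcal C$ are nonempty finite lists and $\mathcal R\times\mathcal C\subseteq\Omega_t$. A point of a tile is labelled by the tile and two list positions. Fix an integer $R>1/\eta$, and put $K=\lceil(N+1)^{1/R}\rceil$ and $\lambda=\log N$. A tile has *level* $l$ if

$$\ell_t(\operatorname{conv}\mathcal R)\subseteq[kK^{R-l},(k+1)K^{R-l})$$

for some integer $k$. Every tile has level $0$. We construct a family of tiles of level $l$ for each $l=0,\dots,R$, and keep track of the totals

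$$\mathsf h_l=\sum_{\text{tiles}}\big(|\mathcal R|+\operatorname{height}(\operatorname{conv}\mathcal R)\big),\qquad \mathsf w_l=\sum_{\text{tiles}}|\mathcal C|.$$

For the initial family, fix $t$ and list the distinct values $A(i,t)$, $i\in[N]$, in increasing order. For each $j\in[N]$, the listed rows $\alpha$ with $(\alpha,B(j,t))\in\Omega_t$ form a prefix. The binary expansion of its length splits this prefix into $O(\lambda)$ dyadic blocks. For each block that occurs, form a tile whose rows are that block and whose columns are the $B(j,t)$ that use it.

Blocks of the same length have disjoint convex hulls, so their heights sum to at most $2(N+1)$. Summing over lengths and over $t$ gives

$$\mathsf h_0+\mathsf w_0\le CN^2\lambda.\tag{A.4}$$

Given $(t,i,j)$, a program looks up the rank of the row from $(t,i)$ and the prefix length from $(t,j)$. A table indexed by these two integers tells whether the point lies in $\Omega_t$, and if so gives the length $2^e$ of its block. Tables indexed by $(t,i,e)$ and $(t,j,e)$ then give the tile and the two positions. All these tables have size $O(N^2\lambda)$.

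#### A.2.3 Step III: Moving pieces to the edge

Take a tile $(t,\mathcal R,\mathcal C)$ of level $l<R$. Split $\mathcal R$ into at most $K$ nonempty *runs*, according to the value of $\lfloor\ell_t(\alpha)/K^{R-l-1}\rfloor$. The convex hulls of different runs meet disjoint sets of atoms.

Consider a run with convex hull $[\alpha^-,\alpha^+]$. Let $\alpha$ belong to the run and put $\sigma=\sigma_1(\alpha)$. Since $\sigma\le\sigma_1(\alpha^+)\le\sigma_2(\alpha^+)$, (A.1) and its counterpart give

$$A(0,\sigma)=\alpha,\qquad A(N,\sigma)\ge\alpha^+.$$

Hence there is a least $r\ge0$ with $A(r,\sigma)\in\{\alpha^-,\alpha^+\}$. The interval $\mathcal I=A([0,r],\sigma)$ lies in $[\alpha^-,\alpha^+]$. It contains $\alpha$ and at least one endpoint.

Keep just two rows of the run: the largest whose interval contains $\alpha^-$, and the smallest whose interval contains $\alpha^+$. Their two intervals cover the run. Call the corresponding data $(t,\sigma,r,\mathcal I)$ *strips*, and assign each row of the run to a strip that covers it.

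Now let $[\beta^-,\beta^+]=\operatorname{conv}\mathcal C$. The time $\sigma$ of a strip is at most $\sigma_3(\beta^-)$ and at most $\sigma_4(\beta^+)$. So $B(0,\sigma)\le\beta^-$ and $B(N,\sigma)\ge\beta^+$. Let $y^+$ be the first point at which $B(\cdot,\sigma)=\beta^+$. Let $y^-$ be the last point of $[0,y^+]$ at which $B(\cdot,\sigma)=\beta^-$. Then

$$B([y^-,y^+],\sigma)=[\beta^-,\beta^+].$$

Partition $[y^-,y^+]$ into $O(\lambda)$ dyadic intervals $[k2^e,(k+1)2^e)$ with $e\ge0$, and at most two *short* intervals that each lie in one cell. A strip together with one of these intervals $D$ is a *piece*. By (A.2), every piece satisfies

$$A([0,r],\sigma)\times B(D,\sigma)\subseteq\Omega_t.\tag{A.5}$$

#### A.2.4 Step IV: Discarding most pieces

Pool the pieces from all tiles of the current family, over all $t$. Put two pieces in the same group if they have the same $D$ and their times $\sigma$ lie in the same cell. Order each group by decreasing $r$, and apply Lemma A.1(b) to the resulting sequence of times.

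Each selected piece gives a new tile with the same index $t$. Its rows are the row knots of $\mathcal I$. Its columns are the values $B(y_k,\sigma)$, where $y_k$ runs over the knots of $D$. By (A.5) this is a tile. It has level $l+1$ because $\mathcal I$ lies in the convex hull of a run.

We route each point $(\alpha,\beta)$ of an old tile to the new tiles. Take the strip assigned to $\alpha$. Choose $x\in[0,r]$ with $A(x,\sigma)=\alpha$, depending only on the strip and $\alpha$. Choose $y\in[y^-,y^+]$ with $B(y,\sigma)=\beta$, depending only on the strip and $\beta$. The interval $D$ containing $y$ determines a piece.

Lemma A.1(b) supplies at most $s$ selected pieces $p$ from its group, each with $r_p\ge r$. Flatness of $F$, first in time and then in $y$, gives

$$g(\alpha,\beta)=F(x,y,\sigma)\approx\sum_pc_pF(x,y,\sigma_p)\approx\sum_{p,k}c_pc'_k\,g\big(A(x,\sigma_p),B(y_k,\sigma_p)\big).$$

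Here the $y_k$ are the knots of $D$ in the cell of $y$. Because $x\le r\le r_p$, the row $A(x,\sigma_p)$ belongs to $\mathcal I_p$. By (A.5), the column $B(y_k,\sigma_p)$ belongs to $I'_{t_p}$. We may therefore apply (A.3) to each term.

This expresses $g(\alpha,\beta)$, up to $O(N^{-s})$, through at most $s^3$ points of the new tiles. The coefficients are bounded by $8$. None of the choices depends on $g$.

#### A.2.5 Step V: Counting

Each run gives $O(\lambda)$ pieces. A tile made from one of them has height at most the height of the run's convex hull, and at most $s$ times that many rows. Hence

$$\mathsf h_{l+1}\le C\lambda\,\mathsf h_l.$$

There are $N+1$ time cells. For each time cell and each dyadic $D$, we select $O(\lambda)$ pieces, each with at most $s|D|$ columns. The dyadic intervals in $[0,N]$ have total length $O(N\lambda)$. There are also $O(\mathsf h_l)$ pieces with short intervals, each with at most $s$ columns. Thus

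$$\mathsf w_{l+1}\le CN^2\lambda^2+C\mathsf h_l.$$

With (A.4), we obtain $\mathsf h_l+\mathsf w_l\le CN^2\lambda^{R+2}$ for all $l\le R$. Step IV is carried out by the following lookups.

| Index | Entry | Size |
|---|---|---|
| tile, row | strip, position of the row in it | $O(\mathsf h_l)$ |
| strip, column | piece, positions of the $y_k$, the $c'_k$ | $O(K\mathsf w_l)$ |
| piece | selected pieces $p$, the $c_p$ | $O(\lambda\mathsf h_l)$ |
| piece, row of its strip | for each $p$, positions and coefficients in (A.3) | $O(\lambda\mathsf h_l)$ |

All sizes are $O(N^{2+1/R}\lambda^{R+3})=O(N^{2+\eta})$. We compose the $R$ rounds. The rows of a final tile lie in one atom, so there are at most $s$ of them. The final family therefore has at most $s\mathsf w_R$ points. This proves Lemma A.2. ∎

### A.3 Induction over the tree

**Lemma A.3.** *For every $f\in\mathcal F(T)$, a program of size $N^{\bar\kappa}$ computes numbers $\tilde f(k)\approx f(k/N)$ from $k\in[N]^d$.*

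*Proof.* Fix constituents that compute $f$. Let $\nu$ be a node with $P_\nu\neq\emptyset$, and let $o$ be a grid value of the covariates in $O_\nu$. Choose an affine map $\gamma_{\nu,o}:[0,N]\to[0,1]^{P_\nu}$ from a minimizer of $h_\nu(\cdot,o)$ to a maximizer. For a private leaf, this map is $x\mapsto x/N$.

For any $\xi\in[0,1]^{P_\nu}$, the intermediate value theorem gives $x$ with $h_\nu(\xi,o)=h_\nu(\gamma_{\nu,o}(x),o)$. The private covariates affect $f$ only through $h_\nu$. Lagrange interpolation at $s$ consecutive points $m\in[N]$ near $x$ therefore gives

$$f(\xi,o,w)=f(\gamma_{\nu,o}(x),o,w)\approx\sum_mc_mf(\gamma_{\nu,o}(m),o,w).\tag{A.6}$$

This holds with the same bounded coefficients for every value $w$ of the covariates outside $V_\nu$.

Start at $k/N$ and process the internal nodes with $P_\nu\ne\emptyset$, children before parents. Processing $\nu$ replaces each current point by $O(1)$ points whose $P_\nu$ coordinates are $\gamma_{\nu,o}(m)$, and records the integer $m$. No other coordinate changes.

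When $\nu$ is reached, the covariates in $O_\nu\cup Z_\nu$ still have their original grid values, since they are private to no node processed earlier. The coordinates in $V_\nu$ are thus specified by these values and by the $p_\nu$ integers recorded at the children.

If $\nu$ is not coupled, there are $(N+1)^{\kappa_\nu}$ such specifications. Store (A.6) for each.

If $\nu$ is coupled, choose one covariate $z\in Z_\nu$. Fix the grid values of the other $|O_\nu|+|Z_\nu|-1=\kappa_\nu-2$ covariates in $O_\nu\cup Z_\nu$. The children now compute continuous functions $a(\xi,z)$ and $b(\xi',z)$ of their private covariates and $z$. Since $z$ is not read outside $\nu$, for each fixed $w$ we have $f=g_w(a,b)$ for some function $g_w$.

Apply Lemma A.2, using the segments already chosen for the children. Its router is valid for all $w$ at once. Each of its $O(N^{2+\eta})$ final points is the pair of outputs $(a,b)$ at some point of $[0,1]^{P_\nu}$. Store (A.6) for those points. Merging over the fixed grid values gives a router of size $N^{\kappa_\nu+\eta}$.

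Take $\eta=\bar\kappa-\kappa$. After the root is processed, it remains to look up one of the $N+1$ values of $f$ on the root's segment for each current point, and to form the weighted sum. ∎

### A.4 From programs to MLPs

**Step I: A network with a power activation.** Put $e=s+1$ and $\varrho(u)=\max(u,0)^e$. We have $u^e=\varrho(u)+(-1)^e\varrho(-u)$, and the translates of $u^e$ span all polynomials of degree at most $e$. So one layer of $O(1)$ such units computes the identity or a product exactly. Define

$$\vartheta(u)=\frac1{e!}\sum_{j=0}^e(-1)^j\binom ej\varrho(eu-j),\qquad \chi(u)=\vartheta(u+1)-\vartheta(u).$$

Then $\vartheta\in C^s$, with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta=1$ on $[1,\infty)$. Hence $\chi(0)=1$, and $\chi$ vanishes outside $(-1,1)$.

Pad a table $\mathsf T$ to $m^2$ entries, where $m=O(N^{\bar\kappa/2})$. For a legal address $u$, the number $q=\sum_{j=1}^m\vartheta(u-jm+1)$ equals $\lfloor u/m\rfloor$, and

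$$\mathsf T[u]=\sum_{j=0}^{m-1}\chi(q-j)\sum_{i=0}^{m-1}\mathsf T[jm+i]\,\chi(u-qm-i).$$

The inner sums are linear, so this formula needs only $O(m)$ units. Thus a $\varrho$-network of bounded depth and width $O(N^{\bar\kappa/2})$ runs the program of Lemma A.3.

**Step II: Leaving the grid.** For $k\in[N]^d$, let $\Pi_k$ be the polynomial of degree below $s$ in each variable that interpolates $\tilde f$ at $s^d$ grid points near $k/N$. In coordinate $i$, use the $s$ consecutive indices starting at $\min(k_i,N-s+1)$. Put

$$f_N(\boldsymbol x)=\sum_{k\in[N]^d}\Pi_k(\boldsymbol x)\prod_{i=1}^d\chi(Nx_i-k_i).$$

Compare both $\Pi_k$ and $f$ with the Taylor polynomial of $f$ of degree $s-1$ at $k/N$. On the support of the $k$th term, derivatives of $\Pi_k-f$ of order $j\le s$ are $O(N^{j-s})$. The products of the $\chi$'s sum to one on $\mathbb X$, so Leibniz's rule gives

$$\|f_N-f\|_\infty\le CN^{-s},\qquad \|f_N\|_{C^s}\le C.\tag{A.7}$$

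To compute $f_N$, split each $k_i$ by its residue $\rho\in\{0,1,2\}$ modulo $3$. With sums over $k\in[N]$, $k\equiv\rho$, set

$$\chi_\rho(x)=\sum_k\chi(Nx-k),\qquad E_\rho(x)=\rho+3\sum_k\vartheta(Nx-k-1).$$

At most one term of $\chi_\rho(x)$ is nonzero, and its index is then $E_\rho(x)$. Consequently

$$f_N(\boldsymbol x)=\sum_{\rho\in\{0,1,2\}^d}\Pi_{(E_{\rho_i}(x_i))_i}(\boldsymbol x)\prod_i\chi_{\rho_i}(x_i),$$

where a term with an illegal index is multiplied by zero. This uses $O(1)$ program runs and $O(N)$ further units. Since $\bar\kappa>2$, $f_N$ is a $\varrho$-network of bounded depth and width $O(N^{\bar\kappa/2})$, with weights at most $N^C$. Identity layers make the depth the same for the finitely many trees under consideration.

**Step III: Passing to tanh.** For $k\in\{2,e\}$, choose $u_0$ with $\tanh^{(k)}(u_0)\neq0$. For $\theta\ge1$,

$$\theta^k\sum_{j=0}^k(-1)^{k-j}\binom kj\tanh\Big(u_0+\frac{ju}\theta\Big)=u^k\int_{[0,1]^k}\tanh^{(k)}\Big(u_0+\frac u\theta\sum_it_i\Big)\,dt.$$

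After division by $\tanh^{(k)}(u_0)$, this approximates $u^k$ in $C^s[-\Lambda,\Lambda]$ within $C\Lambda^{k+1}/\theta$, for any $\Lambda\ge1$. Also,

$$\tfrac12u^e(1+\tanh\theta u)-\varrho(u)=\theta^{-e}\Delta(\theta u),$$

where $\Delta$ is a fixed function with bounded derivatives up to order $s$. This difference has $C^s$ norm $O(1/\theta)$.

Form the product on the left from approximate squares with parameter $\theta^{s+1}$. We obtain a two-layer tanh block with $O(1)$ units and weights polynomial in $\theta$. It approximates $\varrho$ in $C^s[-\Lambda,\Lambda]$ within $C\Lambda^C/\theta$.

Replace every $\varrho$-unit by this block. All pre-activations of the $\varrho$-network have $C^s$ norm at most $N^C$, and $\varrho^{(s)}$ is Lipschitz. The chain rule and induction over the boundedly many layers show that the output changes by at most $N^C/\theta$ in $C^s$, once $\theta$ exceeds a fixed power of $N$. Taking $\theta$ to be a large enough power of $N$ preserves (A.7).

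Finally choose $N=\lfloor cH^{2/\bar\kappa}\rfloor$ with $c$ small, and pad the layers to width $H$ with zero weights. For bounded $H$, use $\phi=0$. ∎

## B Proof of Theorem 3.1.1(ii)

### B.1 Upper bound

A member of $\mathcal N(L,H,Q)$ has $O(H^2)$ parameters. The map from parameters to functions is $H^C$-Lipschitz in the supremum norm. Hence, for $\epsilon\le1$,

$$\operatorname{Ent}(\epsilon,\mathcal N(L,H,Q))\le CH^2\log(H/\epsilon).\tag{B.1}$$

Apply part (i) with a number $\kappa'\in(\kappa,\bar\kappa)$ and with $H\asymp\epsilon^{-\kappa'/(2s)}$. The gap between $\kappa'$ and $\bar\kappa$ absorbs the logarithm.

### B.2 Lower bound

Fix a smooth $\varphi:\mathbb R\to[0,1]$ with support $[1/4,3/4]$ and maximum $1$. Put $\Phi(x)=\sum_{k=0}^{N-1}\varphi(Nx-k)$. For a set $U$ of covariates and signs $\omega_k$, define

$$b_{U,\omega}(\boldsymbol x)=\sum_{k\in\{0,\dots,N-1\}^U}\omega_k\prod_{i\in U}\varphi(Nx_i-k_i).$$

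**Lemma B.1.** *For each internal node $\nu$ there is $U\subseteq V_\nu$ with $|U|=\kappa_\nu$ such that, for all $N$ and $\omega$, the subtree at $\nu$ computes a function $h$ with $h\prod_{i\in O_\nu}\Phi(x_i)=b_{U,\omega}$.*

*Proof.* Let $E:[0,1]\to[0,N-1]$ be continuous and equal to $k$ on the support of $\varphi(N\cdot-k)$. We need only prescribe $h$ where $x_i\in\operatorname{supp}\Phi$ for all $i\in O_\nu$. There $k_O=(E(x_i))_{i\in O_\nu}$ is an integer vector. We may apply a continuous map, possibly constant, at any leaf, since its parent can absorb that map.

Suppose first that $k_O$ is known at $\nu$. We let the children compute signals $u_1,u_2$, with all intermediate signals in $[0,1]$.

If $Z_\nu=\emptyset$, each child with a private covariate forwards one such covariate, and any other child outputs $0$. Let $U$ consist of $O_\nu$ and the forwarded covariates. The required $h$ is a continuous function of $(u_1,u_2)$.

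If $Z_\nu=\{z_0,\dots,z_{m-1}\}$ is nonempty, order the children so that $c_1$ has a private covariate $x_*$ when $p_\nu\ge1$. Let $U=O_\nu\cup Z_\nu\cup\{x_*\}$. When $p_\nu=0$, omit $x_*$ here and below. Both children read all of $Z_\nu$, so by sums and by products they can compute

$$u_1=\frac{x_*+2\sum_lN^lE(z_l)}{2N^m},\qquad u_2=\prod_l\Phi(z_l).$$

Where all $z_l\in\operatorname{supp}\Phi$, different integer vectors $(E(z_l))_l$ place $u_1$ in disjoint compact intervals. On each interval, $x_*$ is an affine function of $u_1$. So the required $h$ equals $u_2\Psi(u_1)$ there for a continuous $\Psi$. Elsewhere both $u_2$ and the required $h$ vanish. In both cases $|U|=\kappa_\nu$.

It remains to make $k_O$ known at $\nu$. Let each node below $\nu$ output $u+2j$. Here $u\in[0,1]$ is its signal, and the integer $j$ encodes the coordinates of $k_O$ read in its subtree. The inputs of each node then lie in finitely many disjoint compact squares, and the required output is continuous on each. Tietze's theorem extends it to $\mathbb R^2$. ∎

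Take $\nu$ with $\kappa_\nu=\kappa$. Let every node outside its subtree multiply its inputs. For each $i\in O_\nu$, let one outside leaf supply $\Phi(x_i)$, and let all other outside leaves supply $1$. Then $T$ computes every multiple of $b_{U,\omega}$.

For a small $c_1>0$, the $2^{N^\kappa}$ functions $c_1N^{-s}b_{U,\omega}$ belong to $\mathcal F(T)$. They are $2c_1N^{-s}$ apart in the supremum norm. Taking $N\asymp\epsilon^{-1/s}$ proves the lower bound. ∎

## C Proofs of Theorems 3.2.1(i) and 3.3.1

Put $\epsilon_n^2=n^{-2s/(2s+\bar\kappa)}\log n$ and $\mathcal N=\mathcal N(L,H_n,Q)$. By (B.1), $\mathcal N$ contains an $n^{-2}$-net whose log-cardinality is at most $Cn\epsilon_n^2$.

For $\phi\in\mathcal N$ consider

$$W_\phi=(Y-\phi(\boldsymbol X))^2-(Y-f_\star(\boldsymbol X))^2,$$

whose mean is $\|\phi-f_\star\|_{L^2(P)}^2$. When $s\ge2$, consider also the variables $(\partial_j\phi(\boldsymbol X))^2$. Each of these variables $W$ satisfies $|W|\le C$ and $\mathbb EW^2\le C\,\mathbb EW$. Let $\mathbb E_n$ denote the sample mean. Bernstein's inequality and a union bound show that, with probability at least $1-1/n$,

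$$|\mathbb E_nW-\mathbb EW|\le\tfrac12\mathbb EW+C\epsilon_n^2\tag{C.1}$$

for all these variables with $\phi$ in the net.

The bound extends to all of $\mathcal N$. For the derivatives, note that two functions with bounded $C^2$ norms at distance $n^{-2}$ have gradients within $C/n$. This follows by taking difference quotients with step $1/(2n)$.

Theorem 3.1.1(i) provides $\phi\in\mathcal N$ with $\mathbb EW_\phi\le C\epsilon_n^2$. Since $\mathbb E_nW_{\hat f_n}\le\mathbb E_nW_\phi$, (C.1) gives $\|\hat f_n-f_\star\|_{L^2(P)}^2\le C\epsilon_n^2$. This proves Theorem 3.2.1(i).

On the cube we have the interpolation inequality

$$\|\partial_ju\|_{L^2}\le C\|u\|_{L^2}^{1-1/s}\|u\|_{W^{s,2}}^{1/s}$$

(Adams and Fournier, 2003, Theorem 5.2). Apply it to $u=\hat f_n-f_\star$, whose $C^s$ norm is at most $Q+M$. Under Assumption 2.2,

$$\|\partial_j\hat f_n-\partial_jf_\star\|_{L^2(P)}^2\le C\epsilon_n^{2-2/s}=Cr_n(\log n)^{-1/s}=o(r_n).$$

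If $\zeta_j=0$, (C.1) gives $\hat\zeta_j=o(r_n)$. If $\zeta_j\ge4r_n$, then $\|\partial_j\hat f_n\|_{L^2(P)}^2\ge3r_n$ for large $n$, and (C.1) gives $\hat\zeta_j\ge\frac32r_n-o(r_n)>r_n$. All bounds are uniform and hold on the same event. This proves Theorem 3.3.1. ∎

## D Proofs of Theorems 3.2.1(ii) and 3.3.2

Let $\boldsymbol X$ be uniform and $\Pr(Y=\pm1\mid\boldsymbol X)=(1\pm f(\boldsymbol X))/2$. Put

$$N=\lceil n^{1/(2s+\kappa)}\rceil,\qquad m=N^\kappa,\qquad \epsilon=c_1N^{-s},\qquad \mu=\Big(\int\varphi^2\Big)^\kappa\le1,$$

with $c_1\le1/2$ small. Then $n\epsilon^2/m\le c_1^2$.

**Estimation.** Use the functions $\epsilon b_{U,\omega}$ from Appendix B. Changing one sign changes the function on a single box, by squared $L^2$ distance $4\mu\epsilon^2/m$. The Kullback–Leibler divergence between the two samples is at most $Cn\epsilon^2/m\le Cc_1^2$.

By Pinsker's inequality, for small $c_1$ any rule misidentifies each uniformly random sign with probability at least $1/4$. Apply this to the rule that picks, on each box, the sign closest to $\tilde f_n$ in $L^2$. Each error costs at least $\mu\epsilon^2/m$, so the average risk is at least $\mu\epsilon^2/4$. This is Assouad's argument (Tsybakov, 2009, Section 2.7), and it proves Theorem 3.2.1(ii).

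**Testing.** Apply Lemma B.1 at $\nu$ and $\nu'$ to obtain disjoint sets $U,U'$ of size $\kappa$. Since $V_\nu\cap V_{\nu'}=\emptyset$, each covariate in $O_\nu\cup O_{\nu'}$ is read outside both subtrees. Letting all outside nodes multiply, as in Appendix B, shows that

$$f_{\omega,\omega'}=\epsilon\,b_{U,\omega}\,b_{U',\omega'}\in\mathcal F(T)$$

for small $c_1$. For $j\in U$, each of these functions has $\zeta_j=c\epsilon^2N^2\ge c'c_1^2n^{-2(s-1)/(2s+\kappa)}$.

Draw all signs independently and uniformly. Let $\mathcal L$ be the likelihood ratio of the resulting mixture with respect to $f=0$. Two independent draws $f,f'$ have inner product $\mu^2\epsilon^2SS'/m$. Here $S,S'$ are independent, and each is $m^{-1/2}$ times a sum of $m$ random signs. With $\rho=n\mu^2\epsilon^2/m\le c_1^2$,

$$\mathbb E_0\mathcal L^2=\mathbb E(1+\langle f,f'\rangle)^n\le\mathbb E\,e^{\rho SS'}\le\mathbb E\,e^{\rho^2S^2/2}\le(1-\rho^2)^{-1/2}.$$

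The last two inequalities hold because $S$ and $S'$ are symmetric, with even moments at most those of a standard normal variable.

For $c_1$ small enough, the total variation distance between the mixture and the null law is at most $\frac12(\mathbb E_0\mathcal L^2-1)^{1/2}\le\delta$. The average rejection probability under the mixture thus exceeds that under $f=0$ by at most $\delta$. The same is then true of at least one member of the mixture, which proves Theorem 3.3.2. ∎
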